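\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\proofstart}{\noindent{\bf Proof\hspace{1em}}}
\newcommand{\proofend}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\E}{\mathbf{E}}
\def\Pr{\mathbf{Pr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Shapes-into-Bins Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple-choice allocation of rigid objects of arbitrary shape. The $n$ bins form a finite abelian group, such as a cycle or a toroidal grid. Each object is a translate of a fixed set $S$ of $\ell\le n/2$ bins, and must be placed online at one of $d$ uniformly random positions, where $d\ge2$ is fixed. The number of objects is unrestricted. We show that the achievable balance is governed by the normalized $L^1$ norm $w$ of the Fourier transform of $S$. For every shape, the optimal long-run root mean square deviation of the loads from their average is $\Theta(w)$. The optimal long-run expected gap between the maximum and the average load is at most $\ln\ln n/\ln d+O(w\ln 2\ell)$. It is at least $(\ln\ln n-\ln\ln2\ell)/\ln d-O(1)$, and at least $\Omega(w/\ln^{3/2}2\ell)$. This addresses the two-dimensional packing question of Batu, Berenbrink and Cooper at every load. On a large torus, the optimal deviation is $\Theta(\ln^2\ell)$ for a square of area $\ell\ge2$, but $\Theta(\ell^{1/4})$ for a disc of that area.
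\end{abstract}

\section{Introduction}

In a {\em balls-into-bins process}, a sequence of objects is assigned to resources, with the aim of keeping the loads even. Suppose each ball may choose among $d\ge2$ bins sampled independently and uniformly at random (i.u.r.). Taking the least loaded one keeps the maximum load within $\ln\ln n/\ln d+O(1)$ of the average, with high probability. Azar et al.~\cite{ABKU} proved this for $n$ balls and $n$ bins, and Berenbrink et al.~\cite{BCSV} proved it for any number of balls.

Many objects occupy several resources at once, in a fixed pattern. Batu, Berenbrink and Cooper~\cite{BBC} considered {\em chains}, which cover $\ell$ consecutive bins of a cycle. For $m$ chains with $m\ell=O(n)$, they obtained a maximum load of $\ln\ln m/\ln d+O(1)$. They closed by asking about rectangles on a toroidal grid. The general question behind this is how the power of two choices depends on the shape of the objects.

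In this paper we treat every shape on every finite abelian group, for any number of objects. The relevant parameter is the {\em Fourier norm} $w$ of the shape, which lies between $1$ and $\sqrt\ell$. For fixed $d\ge2$ and $\ell\le n/2$, we show that the best online rule has long-run root mean square deviation $\Theta(w)$. We also give a rule whose expected maximum load always exceeds the average by at most $\ln\ln n/\ln d+O(w\ln2\ell)$. For a fixed shape this is optimal up to an additive constant, and the second term is necessary up to a factor polylogarithmic in $\ell$.

\paragraph{Why the shape matters.}
One could balance the {\em positions} of the objects as if they were single balls. This only gives the bound $\ell(\ln\ln n/\ln d+O(1))$ on the gap. It also ignores the fact that an excess at one position can be offset at other positions that cover almost the same bins. Each frequency of the load vector is disturbed at a rate set by the corresponding Fourier coefficient of the shape, and all frequencies compete for the one choice available in each step. The Fourier norm is the cost of sharing that choice optimally.

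\paragraph{Applications.}
Striped requests to disk arrays and tasks on reconfigurable chips motivated the chain model~\cite{BBC}. Our results cover strided requests and two-dimensional footprints as well. They also allow footprints to be compared. Rectangles can be balanced far better than discs. On a long cycle, no pattern of $\ell$ bins beats the chain in mean square by more than a constant factor; this follows from the solution of Littlewood's problem on exponential sums.

\subsection{Related Work}

The closest predecessor is~\cite{BBC}, whose main theorem concerns chains with $m\ell=o(n\sqrt{\ln\ln m})$. We use the layered induction of~\cite{ABKU}, looking backwards from the final step as Talwar and Wieder~\cite{TW} do for single balls. In graphical allocation~\cite{PTW,BF} the pair of choices is constrained, but each ball still occupies one bin.

Dwivedi et al.~\cite{DFGR} use two choices to obtain $N$ points of $[0,1]^k$ with discrepancy $O(\log^{2k+1}N)$ for axis-parallel boxes. Their method is based on Haar functions. We borrow their way of realizing a nearly uniform distribution with two samples.

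In online vector balancing~\cite{BJMSS,ALS,KRR}, arriving vectors are given signs. Applied directly to our problem, this keeps the load close to half of the total {\em offered} load, which itself drifts away from the average without bound. Our linear feedback is related to the self-balancing walk of Alweiss, Liu and Sawhney~\cite{ALS}. The Fourier norm is the $\gamma_2$ norm of the incidence matrix of the translates, and Matou\v{s}ek, Nikolov and Talwar~\cite{MNT} showed that $\gamma_2$ approximates hereditary discrepancy up to logarithmic factors. The repeated truncation in Section~\ref{rms} is modelled on the offline iterations of de~Leeuw, Kahane and Katznelson~\cite{LKK} and of Lyubarskii and Vershynin~\cite{LV}.

\section{Model and Results}

Let $G$ be an abelian group of order $n$, and let $S\subset G$ have size $\ell$. {\em Throughout, $1\le\ell\le n/2$ and $d\ge2$.} We write $\lambda=\ln 2\ell$. Constants $c,C>0$, and those in asymptotic notation, depend at most on $d$.

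In step $t=1,2,\ldots$, an object receives $d$ i.u.r.\ {\em offers} from $G$. An {\em online rule} selects one of them, $x_t$, and one ball is added to each bin of $x_t+S$. The rule may be randomized. It knows $S$ and the history, but not future offers. Let $\F_t$ denote the history up to the end of step $t$; it is trivial for $t\le0$.

Let $e_x$ be the unit vector at $x$, and put $(Af)(j)=\sum_{x\in j-S}f(x)$. The load vector after $t$ steps is $L_t=Ah_t$, where $h_t=\sum_{s\le t}e_{x_s}$. We define
\[
X_t(j)=L_t(j)-\frac{\ell t}{n},\qquad
\sigma_t^2=\frac1n\sum_jX_t(j)^2,\qquad
\gap_t=\max_jX_t(j).
\]
The optimal long-run values of these measures are
\[
\sigma^*=\inf\,\limsup_{t\to\infty}\,(\E\sigma_t^2)^{1/2},\qquad
\gap^*=\inf\,\limsup_{t\to\infty}\,\E\,\gap_t,
\]
where each infimum is over online rules.

For a character $\chi$ of $G$, let $\hat f(\chi)=\sum_xf(x)\overline{\chi(x)}$. The {\em Fourier norm} of $S$ is
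\[
w=\frac1n\sum_\chi a(\chi),\qquad\mbox{where } a(\chi)=\Big|\sum_{j\in S}\chi(j)\Big|.
\]
Fourier inversion and Parseval's identity give $1\le w\le\sqrt\ell$.

\begin{theorem}\label{T1}
For every shape, $\sigma^*=\Theta(w)$. More precisely:
\begin{enumerate}
\item There is an online rule, using only two offers, with $\E\sigma_m^2\le Cw^2$ for all $m$.
\item For every online rule and every $m$, some $t\in[m,m+\lceil nw\rceil]$ has $\E\sigma_t^2>w^2/(256d)$.
\end{enumerate}
\end{theorem}

For the maximum load we use a different, explicit rule, called FILTER[$d,S$].

\begin{theorem}\label{T2}
For every $m$ and every $z\ge1$, FILTER[$d,S$] satisfies
\[
\Pr\Big(\gap_m>\frac{\ln\ln n}{\ln d}+Cw\lambda+z\Big)\le\frac1{z^2}.
\]
In particular, $\E\,\gap_m\le\ln\ln n/\ln d+O(w\lambda)$ for all $m$.
\end{theorem}

\begin{theorem}\label{T3}
Every online rule satisfies the following bounds.
\begin{enumerate}
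\item For all $m\ge n/\ell$, we have $\E\,\gap_m\ge(\ln\ln n-\ln\lambda)/\ln d-C$.
\item For some $1\le J\le n$ and all $m$, we have $\E\,\gap_m+\E\,\gap_{m+J}\ge cw/\lambda^{3/2}$.
\end{enumerate}
\end{theorem}

Known estimates of $w$ now settle the standard shapes.

\begin{corollary}\label{C1}
\begin{enumerate}
\item For an $\ell_1\times\ell_2$ rectangle in $\Z_{n_1}\times\Z_{n_2}$ with $\ell_i\le n_i/2$,
\[
\sigma^*=\Theta(\ln2\ell_1\cdot\ln2\ell_2),\qquad
\gap^*\le\frac{\ln\ln n}{\ln d}+O(\ln^3 2\ell).
\]
\item For the lattice points of a disc of radius $r\ge1$ in $\Z_N^2$, with $N$ sufficiently large in terms of $r$, we have $\sigma^*=\Theta(\sqrt r)$.
\item A chain of length $\ell$ in $\Z_n$ has $\sigma^*=\Theta(\ln2\ell)$. Every $S\subset\Z$ of size $\ell$ has $\sigma^*=\Omega(\ln2\ell)$ in $\Z_n$, once $n$ is sufficiently large in terms of $S$.
\item Every shape has $\sigma^*=O(\sqrt\ell)$, and Sidon sets have $\sigma^*=\Theta(\sqrt\ell)$.
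\end{enumerate}
\end{corollary}

\proofstart
The usual estimate of the Dirichlet kernel gives $w=\Theta(\ln2\ell)$ for a chain, and $w$ is multiplicative under products. For fixed $S\subset\Z^k$ and $G=\Z_N^k$, the Riemann sum $w$ tends to $\int_{[0,1]^k}|\sum_{j\in S}e^{2\pi i j\cdot y}|\,dy$ as $N\to\infty$. This integral is $\Theta(\sqrt r)$ for the disc (see~\cite{Lif}). It is $\Omega(\ln2\ell)$ for every $\ell$-subset of $\Z$, by Konyagin~\cite{Kon} and McGehee, Pigno and Smith~\cite{MPS}. For a Sidon set, the averages of $a^2$ and $a^4$ are $\ell$ and at most $2\ell^2$, so H\"older's inequality gives $w\ge\sqrt{\ell/2}$.
\proofend

Theorem~\ref{T2} is proved in Section~\ref{filter}, part~1 of Theorem~\ref{T1} in Section~\ref{rms}, and the lower bounds in Section~\ref{lower}.

\section{Analysis of FILTER[$d,S$]}\label{filter}

The rule cancels the random part of each placement by slightly biasing later placements. Corrections that cannot be made on time are recorded as debts and repaid later. The few positions that cover very high bins are avoided greedily.

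\subsection{Biasing and Filtering}

Let $r:G\to[-1/2,1/2]$ have average $\bar r$. By {\em sampling with bias $r$} we mean taking the first offer $y$ with probability $1/2+r(y)$, and the second offer otherwise. The outcome has distribution
\begin{equation}\label{bias}
p(x)=\frac{1+r(x)-\bar r}{n}\in[0,2/n].
\end{equation}

Fix an integer $K\ge1$ and put $\tau(\chi)=\lceil nK/\max\{a(\chi),1\}\rceil$. Then
\begin{equation}\label{tau}
\tau\le nK,\qquad a\tau\le2nK,\qquad\frac1n\sum_\chi\frac1{\tau(\chi)}\le\frac{2w}{nK}.
\end{equation}
We define two operators on sequences $f=(f_t)_{t\in\Z}$ of real vectors. For $\chi\ne1$, let
\[
\widehat{(Tf)_t}(\chi)=\frac1{\tau(\chi)}\sum_{s=1}^{\tau(\chi)}\hat f_{t-s}(\chi),\qquad
\widehat{(Rf)_t}(\chi)=\sum_{s=0}^{\tau(\chi)-1}\Big(1-\frac s{\tau(\chi)}\Big)\hat f_{t-s}(\chi).
\]
At $\chi=1$ both are zero. Thus $T$ spreads the correction of frequency $\chi$ over the next $\tau(\chi)$ steps, and $R$ is the part still uncorrected. We view both as real matrices indexed by $\Z\times G$.

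\begin{lemma}\label{Lfil}
\begin{enumerate}
\item $(Rf)_t-(Rf)_{t-1}$ equals $f_t-(Tf)_t$ minus its average.
\item $T$ is a contraction of $\ell^2(\Z\times G)$. The absolute value of each entry, and the sum of squares of each row or column, are at most $2w/(nK)$.
\item The entries of $AR$ have absolute value at most $w$, and each row has sum of squares at most $2nKw$.
\item If the law of $f$ is invariant under shifts of $\Z\times G$, then $\E\,(ARf)_t(j)^2\le4n^2K^2\,\E f_0(0)^2$.
\end{enumerate}
\end{lemma}

\proofstart
Part~1 is checked on each character. On each character, $T$ is a moving average or zero, so it is a contraction. Inversion and Parseval's identity bound the other two quantities in part~2 by $\frac1n\sum1/\tau$. They bound those in part~3 by $\frac1n\sum a$ and $\frac1n\sum a^2\tau$. Now apply~\eqref{tau}. For part~4, stationarity gives $\E|\widehat{(Rf)_t}(\chi)|^2\le\tau(\chi)^2\E|\hat f_0(\chi)|^2$. Multiply by $a(\chi)^2$ and sum over $\chi$.
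\proofend

\subsection{The Rule}

Let $K=\lceil C_0w\lambda\rceil$, where $C_0$ is a large constant. Put $g=K+1$ and $\alpha=1/(16d)$. We use the following notation.
\begin{itemize}
\item $q_t$ is the distribution of $x_t$ given $\F_{t-1}$. The {\em noise} is $M_t=e_{x_t}-q_t$, with $M_t=0$ for $t\le0$.
\item $u=nTM$ is the desired correction, and $Y=ARM$. Note that $u_t$ is known before step $t$.
\item $v_t$ is $u_t$ truncated coordinatewise to $[-1/4,1/4]$, and $o_t=u_t-v_t$.
\item $D_t\in\mathbb R^G$ is the {\em debt} and $\mu_t\in\mathbb R$ is the {\em reference level}. Both start at zero.
\item $H_t(x)=\max_{j\in x+S}L_t(j)$ is the {\em height} of position $x$.
\item Position $x$ is {\em hot} in step $t$ if $H_{t-1}(x)>\mu_{t-1}+g$ and at most $\alpha n$ positions have height at least $H_{t-1}(x)$. There are at most $\alpha n$ hot positions.
\end{itemize}
In step $t$, FILTER[$d,S$] samples a {\em proposal} with bias $r_t=-v_t-\frac14\sgn(D_{t-1})$. Let $p_t$ be the distribution of the proposal. If the proposal is not hot, it becomes $x_t$. Otherwise $x_t$ is an offer of least height. The rule then sets
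\[
\mu_t=\mu_{t-1}+\frac{\ell(1-\bar r_t)}n,\qquad
D_t=D_{t-1}+q_t-p_t+\frac{o_t-\frac14\sgn(D_{t-1})}n.
\]
Observe that $\mu_t$ is increasing. By~\eqref{bias}, $q_t=D_t-D_{t-1}+(1-\bar r_t-u_t)/n$. Since $M_t$ has average zero, summing over time and using Lemma~\ref{Lfil} gives
\begin{equation}\label{dec}
L_t=Y_t+AD_t+\mu_t,\qquad \mu_t=\frac{\ell t}n-\ell\bar D_t.
\end{equation}

A proposal is replaced by $x$ only if one of the first two offers is hot and another offer equals $x$. This has probability at most $2d\alpha/n$. Hence
\begin{equation}\label{qp}
-\frac2n\,\mathbf 1\{x\mbox{ hot}\}\le q_t(x)-p_t(x)\le\frac1{8n},
\end{equation}
and in particular $q_t\le3/n$.

Both $u_t(x)$ and $Y_{t-1}(j)$ are sums of martingale differences from the steps $t-nK,\ldots,t-1$. By Lemma~\ref{Lfil}, their increments are bounded by $4w/K$ and $2w$, and their predictable variances by $6w/K$ and $6Kw$, respectively. Freedman's inequality~\cite{Fr} bounds the probability that a martingale with increments at most $b$ and predictable variance at most $V$ exceeds $z$ by $\exp(-z^2/(2V+2bz/3))$. Therefore, conditionally on $\F_{t-1-nK}$,
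\begin{equation}\label{tails}
\begin{aligned}
\Pr(|u_t(x)|>z)&\le2(2\ell)^{-C_0z/51}&&(z\ge1/4),\\
\Pr(Y_{t-1}(j)>zK)&\le(2\ell)^{-C_0z/14}&&(z\ge1).
\end{aligned}
\end{equation}

\subsection{Bounding the Debts}

\begin{lemma}\label{Lq}
Let $0<\eta\le1$ and $0\le\eps\le\eta/2$. Let $\xi_t\ge0$ be $\F_{t-1}$-measurable, with $\E[e^{\xi_t}\mid\F_{t-1-nK}]\le1+\eps$. If $V_0=0$ and
\[
0\le V_t\le(V_{t-1}-\eta/n)_++\xi_t/n,
\]
then $\E e^{V_t/K}\le1+O(\eps/\eta^2)$.
\end{lemma}

\proofstart
Put $\xi_s=0$ for $s\le0$, and let $I_i=\frac1{nK}\sum_{t-inK<s\le t}\xi_s$. Unrolling the recursion gives $V_t/K\le\max_{i\ge1}(I_i-\eta(i-1))$. The variable $I_i$ is an average of $nK$ sums, each with $i$ terms spaced $nK$ steps apart. Jensen's inequality and successive conditioning give $\E e^{I_i}\le(1+\eps)^i$. Thus
\[
\E e^{V_t/K}-1\le\sum_{i\ge1}e^{-\eta(i-1)}\big((1+\eps)^i-1\big)\le\eps\sum_{i\ge1}ie^{-\eta(i-1)/2}=O(\eps/\eta^2).
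\]
\proofend

\begin{lemma}\label{Lbase}
For every $\gamma>0$, if $C_0$ is large enough in terms of $\gamma$, then for all $t$ and $j$,
\[
\E(X_t(j)-g)_+^8\le\gamma\ell^{-3},\qquad\E(\mu_t-\ell t/n-1)_+^8\le\gamma.
\]
\end{lemma}

\proofstart
Let $W_t^\pm(x)=(\pm D_t(x)-1/n)_+$. Using~\eqref{qp} and distinguishing the sign of $D_{t-1}(x)$, we get
\begin{align*}
W_t^+(x)&\le\big(W_{t-1}^+(x)-\tfrac1{8n}\big)_++\tfrac1n|o_t(x)|,\\
W_t^-(x)&\le\big(W_{t-1}^-(x)-\tfrac1{8n}\big)_++\tfrac1n|o_t(x)|+\tfrac2n\mathbf 1\{x\mbox{ hot}\}.
\end{align*}
Fix $x$, and let $U=x+S-S$. This set contains $x$ and has at most $\ell^2$ elements. Define
\[
V_t(x)=W_t^-(x)+24\sum_{y\in U}W_t^+(y),\qquad
\xi_t=25\sum_{y\in U}|o_t(y)|+2\sum_{j\in x+S}\mathbf 1\{Y_{t-1}(j)>K\}.
\]
We claim that $V_t(x)\le(V_{t-1}(x)-\frac1{8n})_++\xi_t/n$.

Suppose first that $W^+_{t-1}(y)\ge1/n$ for some $y\in U$. This term contributes a decrease of $3/n$, which outweighs the $2/n$ incurred if $x$ is hot. Otherwise $(AD_{t-1})(j)\le2\ell/n\le1$ for all $j\in x+S$. By~\eqref{dec}, $x$ can then be hot only if $Y_{t-1}(j)>K$ for one of these bins. The claim follows by adding the inequalities for $W^\pm$.

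Let $\kappa=27\ell^2$. By~\eqref{tails} and convexity, $\E[e^{\xi_t/\kappa}\mid\F_{t-1-nK}]\le1+\eps$, where $\eps=O((2\ell)^{-C_0/204})$. Apply Lemma~\ref{Lq} to $V_t(x)/\kappa$ with $\eta=1/(8\kappa)$. It gives
\[
\E V_t(x)^8=O\big(\eps\kappa^2(\kappa K)^8\big).
\]
Here $K=O(C_0\ell)$. So for large $C_0$ this moment is smaller than any prescribed negative power of $2\ell$. By~\eqref{tails}, so is $\E(Y_t(j)-K)_+^8$. Finally, $|D_t|\le V_t+1/n$, and~\eqref{dec} yields
\[
X_t(j)-g\le Y_t(j)-K+(AV_t)(j)+\ell\bar V_t,\qquad\mu_t-\ell t/n-1\le\ell\bar V_t.
\]
Minkowski's inequality completes the proof.
\proofend

\subsection{Proof of Theorem~\ref{T2}}

Fix $m$ and $z\ge1$, and let $k_0=\lceil\ell m/n+g+2+z\rceil$. Let $\mathcal E$ be the event $\mu_m+g<k_0$. By Lemma~\ref{Lbase}, $\Pr(\neg\mathcal E)\le\gamma z^{-8}$.

For $k\ge k_0$, let $B_t(k)$ be the fraction of positions of height at least $k$ after step $t$, taken to be zero for $t\le0$. We apply layered induction to
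\[
\beta_k=\sum_{s\ge0}(s+1)B_{m-sn}(k).
\]
Each bin is covered by $\ell$ positions, and the average load at time $m-sn$ is $\ell m/n-s\ell$. So Lemma~\ref{Lbase} gives
\begin{equation}\label{base}
\E\beta_{k_0}\le\gamma\ell^{-2}\sum_{s\ge0}\frac{s+1}{(z+s)^8}=O(\gamma\ell^{-2}z^{-6}).
\end{equation}

Fix $k\ge k_0$. Let $I_t$ indicate that $\mu_{t-1}+g<k_0$ and $H_{t-1}(x_t)\ge k$. Then
\[
\Pr(I_t=1\mid\F_{t-1})\le(B_{t-1}(k)/\alpha)^d.
\]
This is trivial if $B_{t-1}(k)>\alpha$ or $\mu_{t-1}+g\ge k_0$. Otherwise all positions of height at least $k$ are hot, so $I_t=1$ requires all $d$ offers to be among them.

A bin reaches load $k+1$ only through an object placed at height at least $k$, and one object affects the heights of at most $\ell^2$ positions. Write $s_t=\lfloor(m-t)/n\rfloor$. Since $\mu_t$ is increasing, on $\mathcal E$ we have
\[
\beta_{k+1}\le\frac{\ell^2}n\sum_{t\le m}(s_t+1)^2I_t.
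\]
Since $B_t(k)$ is nondecreasing in $t$, the conditional expectations of the terms on the right add up to at most
\[
\ell^2\alpha^{-d}\sum_{s\ge0}(s+1)^2B_{m-sn}(k)^d\le\ell^2\alpha^{-d}\beta_k^d.
\]
Stop the sum just before its conditional expectations exceed $\ell^2\alpha^{-d}\theta^d$, and apply Markov's inequality. For all $\theta,\theta'>0$, this gives
\begin{equation}\label{step}
\Pr(\mathcal E,\ \beta_k\le\theta,\ \beta_{k+1}>\theta')\le\ell^2\alpha^{-d}\theta^d/\theta'.
\end{equation}

Set $\Gamma=16\alpha^{-d}\ell^2z^2$ and $\theta_i=2^{-d^i-i}/\Gamma$. Then $\theta_i^d/\theta_{i+1}\le2^{1-i}/\Gamma$. The bounds~\eqref{step} for $(k,\theta,\theta')=(k_0+i,\theta_i,\theta_{i+1})$ therefore sum to at most $1/(4z^2)$. Choose $\gamma\le1/4$ so small that~\eqref{base} gives $\Pr(\beta_{k_0}>\theta_0)\le1/(4z^2)$. This fixes $C_0$.

With probability at least $1-z^{-2}$, we now have $\beta_{k_0+i}\le\theta_i$ for all $i\ge0$. For $i=\lceil\log_d\log_2n\rceil$ we have $\theta_i<1/n$, so no bin has load $k_0+i$ or more at time $m$. As $g=O(w\lambda)$, the theorem follows.
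\proofend

\section{Minimizing the Mean Square Deviation}\label{rms}

In this section we prove part~1 of Theorem~\ref{T1}. Above we took $K\approx w\lambda$ to make truncation rare. To lose no logarithm, we start with $K\approx w$ and pass the truncated part to a slower filter, repeating this indefinitely. We first do so for independent Poisson noise, and then transfer the construction to the allocation process.

\subsection{Cancelling Poisson Noise}

Let $\Pi_t(x)$, for $(t,x)\in\Z\times G$, be independent Poisson variables of mean $1/n$. For a function $F$ of these variables, let $\nabla_zF$ be its change when the variable at $z\in\Z\times G$ is increased by one. We use the following concentration inequality~\cite{BL,Wu}. If $F$ depends on finitely many variables, and $|\nabla_zF|\le\eps$ and $\frac1n\sum_z(\nabla_zF)^2\le\eps^2$ everywhere, then
\begin{equation}\label{pois}
\Pr(|F-\E F|\ge y\eps)\le2\exp\big(-\tfrac y4\ln(1+\tfrac y2)\big)\qquad(y\ge0).
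\end{equation}
Put $\zeta=(1-1/e)/2$. Let $\tilde A$ denote $A$ followed by subtraction of the average, so that $X_t=\tilde Ah_t$.

\begin{lemma}\label{Lideal}
There are random vectors $v_t$, each determined by $(\Pi_s)_{s<t}$, such that $|v_t(x)|\le\zeta/2$ and, for all $m$ and $j$,
\[
\E\Big[\Big(\tilde A\sum_{t=1}^m(\Pi_t-v_t/n)\Big)(j)^2\Big]=O(w^2).
\]
\end{lemma}

\proofstart
For $i\ge1$, set
\[
b_i=2^{-i}\zeta/3,\qquad\eps_i=4^{-i}\zeta/3,\qquad K_i=\lceil2w/\eps_i^2\rceil.
\]
Let $T_i,R_i$ be the operators with parameter $K_i$. The rows and columns of $T_i$ have squared norm at most $\eps_i^2/n$, and its entries have absolute value at most $\eps_i^2/n$.

Let $\varphi_i$ be the odd function that vanishes on $[0,b_i]$, and whose derivative rises linearly from $0$ to $1$ on $[b_i,2b_i]$ and equals $1$ afterwards. Applying $\varphi_i$ coordinatewise, define
\[
o^0=n\Pi-1,\qquad u^i=T_io^{i-1},\qquad o^i=\varphi_i(u^i),\qquad v=\sum_{i\ge1}(u^i-o^i).
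\]
Since $|y-\varphi_i(y)|\le3b_i/2$, we have $|v|\le\zeta/2$. Each $u^i_t(x)$ depends on finitely many variables, all earlier than $t$. All these processes have shift-invariant laws. Also $\E u^i=0$, because $T_i$ annihilates constants.

We now bound the differences of $u^i$. The maps $T_i$ and $\varphi_i$ are contractions, and $\nabla_zo^0=ne_z$. Hence
\begin{equation}\label{col}
\sum_{\omega\in\Z\times G}(\nabla_zu^i(\omega))^2\le n\eps_1^2,\qquad|\nabla_zu^i(\omega)|\le\eps_1\eps_i.
\end{equation}
The second bound is immediate for $i=1$, and follows from the first by the Cauchy--Schwarz inequality for $i>1$. We also need the sum over $z$, and claim that
\begin{equation}\label{row}
\frac1n\sum_z(\nabla_zu^i(\omega))^2\le4\eps_i^2
\end{equation}
for every $\omega$ and every value of $\Pi$.

We use induction on $i$. By Taylor's theorem,
\[
\nabla_zo^h=\varphi_h'(u^h)\nabla_zu^h+\rho_{h,z},\qquad|\rho_{h,z}|\le(\nabla_zu^h)^2/(2b_h)
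\]
coordinatewise. Substituting repeatedly gives
\[
\nabla_zu^i(\omega)=n\kappa_0(z)+\sum_{h=1}^{i-1}\langle\kappa_h,\rho_{h,z}\rangle.
\]
Here $\kappa_h$ is row $\omega$ of the product $T_i\,\varphi'_{i-1}(u^{i-1})\,T_{i-1}\cdots\varphi'_{h+1}(u^{h+1})\,T_{h+1}$, with the derivatives acting as diagonal matrices. It does not depend on $z$, and $\|\kappa_h\|_2^2\le\eps_i^2/n$.

The first term satisfies $\frac1n\sum_z(n\kappa_0(z))^2\le\eps_i^2$. For the others, the Cauchy--Schwarz inequality, \eqref{col} and the induction hypothesis give
\[
\frac1n\sum_z\langle\kappa_h,\rho_{h,z}\rangle^2
\le\frac{n\eps_1^2}{4b_h^2}\sum_{\omega'}\kappa_h(\omega')^2\cdot\frac1n\sum_z(\nabla_zu^h(\omega'))^2
\le\frac{\eps_1^2\eps_i^2\eps_h^2}{b_h^2}.
\]
As $\sum_h\eps_h/b_h=1$ and $\eps_1\le1$, the triangle inequality proves~\eqref{row}.

By~\eqref{pois}, \eqref{col} and~\eqref{row}, $\E u^i(\omega)^8=O(\eps_i^8)$. Since $|\varphi_i(y)|\le y^4/b_i^3$, it follows that
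\[
(\E o^i(\omega)^2)^{1/2}=O(\eps_i^4/b_i^3)=O(32^{-i}).
\]
Consider
\[
Z_t=\frac1n\sum_{i\ge1}(AR_io^{i-1})_t.
\]
By part~3 of Lemma~\ref{Lfil}, each coordinate of the first term has variance at most $2K_1w=O(w^2)$. By part~4, each coordinate of the $i$th term, for $i\ge2$, has $L^2$ norm $O(K_i32^{-i})=O(2^{-i}w)$. So the series converges and $\E Z_t(j)^2=O(w^2)$.

Finally, $\sum_{i\le I}(o^{i-1}-u^i)=o^0-o^I-\sum_{i\le I}(u^i-o^i)$, and $o^I\to0$ in $L^2$. Part~1 of Lemma~\ref{Lfil} therefore gives $Z_t-Z_{t-1}=\tilde A(\Pi_t-v_t/n)$. The sum in the lemma equals $Z_m-Z_0$.
\proofend

\subsection{Proof of Theorem~\ref{T1}, Part 1}

We define the rule recursively, together with a coupling to $\Pi$. The variables $\Pi_t$ for $t\le0$ are sampled independently. Given the joint law up to step $t-1$, the rule samples $x_t$ with bias
\[
r_t=-\zeta^{-1}\E[v_t\mid x_1,\ldots,x_{t-1}].
\]
This is legitimate since $|r_t|\le1/2$. Let $p_t$ be the distribution~\eqref{bias}.

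Using fresh randomness, let $x_t'=x_t$ with probability $1/2$, and otherwise draw $x_t'$ from the probability vector $2/n-p_t$. Then $x'_t$ is uniform, conditionally on everything before step $t$. Let $\Pi_t$ count a Poisson$(1)$ number of points. The first point, if there is one, is $x'_t$, and the others are i.u.r. The variables $\Pi_t(x)$ are then independent Poisson$(1/n)$, as required, and
\[
\E[\Pi_t\mid x_1,\ldots,x_t]=\tfrac1n+\zeta(e_{x_t}-p_t).
\]

The rule's decisions depend only on earlier decisions and on fresh randomness. So neither this conditional expectation nor the one defining $r_t$ changes if we condition on all of $x_1,\ldots,x_m$, for $m\ge t$. Up to constant vectors we have $p_t=r_t/n$, and so
\[
X_m=\tilde A\sum_{t\le m}\big(e_{x_t}-p_t+r_t/n\big)
=\zeta^{-1}\E\Big[\tilde A\sum_{t=1}^m(\Pi_t-v_t/n)\Bigm|x_1,\ldots,x_m\Big].
\]
Jensen's inequality and Lemma~\ref{Lideal} give $\E X_m(j)^2=O(w^2)$ for every $j$.
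\proofend

\section{Lower Bounds}\label{lower}

For $\chi\ne1$ we have $|\hat X_t(\chi)|=a(\chi)|\hat h_t(\chi)|$. Let $\Omega_0=\{\chi\ne1:a(\chi)\ge1/4\}$. Since $\ell/n\le1/2$ and $w\ge1$,
\begin{equation}\label{mass}
\frac1n\sum_{\chi\in\Omega_0}a(\chi)\ge w-\frac34\ge\frac w4.
\end{equation}

\subsection{Proof of Theorem~\ref{T1}, Part 2}

Consider the potential $\Phi_t=\frac1n\sum_{\chi\in\Omega_0}a(\chi)|\hat h_t(\chi)|^2$. It satisfies $0\le\Phi_t\le4n\sigma_t^2$. Under any rule, the conditional distribution $q$ of $x_{t+1}$ is at most $d/n$ at each position, so $\|q\|_2^2\le d/n$. By~\eqref{mass}, the Cauchy--Schwarz inequality and Parseval's identity,
\begin{align*}
\E[\Phi_{t+1}-\Phi_t\mid\F_t]
&=\frac1n\sum_{\chi\in\Omega_0}a(\chi)\Big(1+2\,\mathrm{Re}\,\overline{\hat h_t(\chi)}\,\hat q(\chi)\Big)\\
&\ge\frac w4-2\|X_t\|_2\|q\|_2\ \ge\ \frac w4-2\sqrt d\,\sigma_t.
\end{align*}
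Suppose that $\E\sigma_t^2\le w^2/(256d)$ throughout the given interval. Then $\E\Phi_t$ grows by at least $w/8$ per step, and ends at $nw^2/8$ or more. But it is at most $nw^2/(64d)$, a contradiction.
\proofend

\subsection{Proof of Theorem~\ref{T3}, Part 1}

We adapt the lower bound of~\cite{ABKU}. Condition on the history up to $m_0=m-\lfloor n/\ell\rfloor$. The average of $(X_{m_0}+1)_+$ is at least $1$. Hence, for some integer $h\ge0$, a fraction at least $B_0=1/(2(h+1)^2)$ of the bins have $X_{m_0}>h-1$. At least the same fraction of the positions have height above $k=\ell m_0/n+h-1$.

Divide the remaining steps into phases $i=0,1,\ldots$ of length $J_i=\lfloor n/(2^{i+1}\ell)\rfloor$. Put $B_{i+1}=2^{-(d+i+3)}B_i^d/\ell$. Suppose that $B_{i+1}\ge n^{-1/2}$, and that phase $i$ starts with a set $F$ of at least $B_in$ positions of height above $k+i$.

Until half of $F$ has been used in this phase, each step has probability at least $(B_i/2)^d$ of receiving only unused positions of $F$ as offers. Such a step raises a new position above $k+i+1$. We have $J_i(B_i/2)^d\ge2nB_{i+1}$ and $B_{i+1}\le B_i/2$. By the Chernoff bound, the phase ends with at least $B_{i+1}n$ such positions, except with probability $e^{-\sqrt n/4}$.

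The recursion gives $\ln(1/B_i)\le Cd^i\lambda(h+1)$. So the number $I$ of phases to which this argument applies satisfies
\[
I\ge\log_d\ln n-\log_d\lambda-\log_d(h+1)-C,
\]
and $I=O(1+\ln n)$. If all these phases succeed, then $\gap_m\ge h+I-2$, because the average load rises by at most one. Now use $h\ge\log_d(h+1)$. Since $\gap_m\ge0$ always, the failure probability $Ie^{-\sqrt n/4}$ costs only $O(1)$ in the expectation.
\proofend

\subsection{Proof of Theorem~\ref{T3}, Part 2}

A small gap does not force a small $\sigma_t$, since a few bins might lag far behind. It does give $\|X_t\|_1\le2n\,\gap_t$. We show that too few sequences of positions are compatible with this bound.

Split~\eqref{mass} into dyadic ranges of $a(\chi)$. We find a threshold $a_0\le\ell$ such that $\Omega=\{\chi\ne1:a(\chi)\ge a_0\}$ has density $\beta=|\Omega|/n$ with
\begin{equation}\label{level}
a_0\beta\ge cw/\lambda.
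\end{equation}
Let $P$ be the orthogonal projection onto the characters in $\Omega$. It is a real matrix with diagonal entries $\beta$. Define the constants
\[
\delta=\frac1{1000d},\qquad\rho=2\ln\frac2\delta,\qquad\eta=\frac{\delta^2}{16\rho\ln(1/\delta)}.
\]

\begin{lemma}\label{Lsb}
Let $N$ be the sum of $J\le\eta\beta n$ i.u.r.\ unit vectors $e_x$. For every $v\in\mathbb R^G$,
\[
\Pr\big(\|PN-v\|_2^2\le\beta J/\rho\big)\le5e^{J/2}\delta^J.
\]
\end{lemma}

\proofstart
Let $Z$ be a standard Gaussian vector in $\mathbb R^G$, and put $\theta(Z)=\frac1n\sum_x\exp(i\sqrt{\rho/\beta}\,(PZ)(x))$. The formula for the Gaussian characteristic function gives
\[
\E\exp\Big(-\frac\rho{2\beta}\|PN-v\|_2^2\Big)\le\E|\theta(Z)|^J.
\]
The function $\theta$ has mean $e^{-\rho/2}=\delta/2$ and Lipschitz constant at most $\sqrt{\rho/(\beta n)}$. Gaussian concentration, applied to its real and imaginary parts, gives
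\[
\Pr(|\theta(Z)|>\delta)\le4e^{-\delta^2\beta n/(16\rho)}\le4\delta^J.
\]
Hence $\E|\theta(Z)|^J\le5\delta^J$, and Markov's inequality finishes the proof.
\proofend

If $\eta\beta n<1$, take $J=1$. Since $\|X_{m+1}-X_m\|_1\ge\ell$, we have $\gap_m+\gap_{m+1}\ge\ell/(2n)\ge\eta a_0\beta/2$. This suffices by~\eqref{level}.

Otherwise take $J=\lfloor\eta\beta n\rfloor$, and set
\[
\Lambda=\ln(en/J),\qquad y=\frac{a_0J}{4n\sqrt{2\rho\Lambda}}.
\]
By~\eqref{level}, $\Lambda=O(\lambda)$ and $y\ge cw/\lambda^{3/2}$. Let $N=h_{m+J}-h_m$, and suppose that both $\gap_m$ and $\gap_{m+J}$ are at most $y$. Then $\|\tilde AN\|_1\le4yn$.

The operator $A$ is invertible on the range of $P$, and $PN=A^{-1}P\tilde AN$. So $PN$ lies in the convex hull of the $2n$ vectors $\pm4yn\,A^{-1}Pe_j$. Each has norm at most $4yn\sqrt\beta/a_0$.

We apply Maurey's sampling argument~\cite{Pi} with $k=\lfloor J/\Lambda\rfloor$. Express a point of the hull as the mean of a random vertex, and average $k$ independent copies. The variance calculation shows that some average of $k$ vertices is within squared distance
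\[
\frac{16y^2n^2\beta}{a_0^2\max\{k,1\}}\le\frac{\beta J}\rho
\]
of that point. For $k=0$, the origin serves in place of the average. The number of possible averages is at most $\binom{2n+k}k\le e^{4J}$.

There are $d^J$ ways to select one offer in each of the $J$ steps, and each fixed selection consists of i.u.r.\ positions. By Lemma~\ref{Lsb}, the probability that some selection brings $PN$ this close to one of the averages is at most
\[
d^Je^{4J}\cdot5e^{J/2}\delta^J<1/2.
\]
Hence $\gap_m+\gap_{m+J}>y$ with probability at least $1/2$.
\proofend

\section{Conclusions and Open Problems}

For a fixed number $d\ge2$ of choices and any shape covering at most half of the bins, the optimal long-run root mean square deviation is the Fourier norm of the shape, up to constant factors. The same norm controls what the shape adds to the usual $\ln\ln n/\ln d$ gap. For the gap we have not determined this dependence exactly: our bounds $w/\lambda^{3/2}$ and $w\lambda$ differ by a factor $\ln^{5/2}2\ell$. Closing this difference would be interesting even for squares.

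Both of our rules use global information, and we make no claim that the rule of Section~\ref{rms} is efficient. It is natural to ask for a single efficient rule that achieves both upper bounds, and to ask how well a rule can do if it inspects only the bins under its offers. Finally, we have considered translates of one shape. Mixtures of shapes, and set systems without a transitive symmetry, are not covered by our proofs.

\end{document}
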